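\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Complexity Threshold for Conjugate Direction Tracking at Conjugate Parameter One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the distributed conjugate gradient method DC-Grad of Shorinwa and Schwager can be made by choosing its parameters. We assume exact arithmetic, a common starting point, and a symmetric nonnegative mixing matrix with spectral gap $\gamma$. The local objectives are convex and $L$-smooth, their gradients at the solution are bounded, and their average is nearly quadratic with condition number $\kappa$. Suppose that the step-sizes are at most $1/L$ and the conjugate parameters are at most $1+\eta$ in magnitude, where $\gamma\le\eta\le1$. We prove that the worst-case number of iterations needed for a fixed relative accuracy is then $\sqrt{\kappa/(\gamma\eta)}$, up to logarithmic factors. The lower bound allows parameters that vary across agents and over time and are chosen with full knowledge of the problem. In particular, conjugate parameters of magnitude at most one cannot improve on $\sqrt\kappa/\gamma$ by more than a logarithm. The upper bound uses one constant step-size and an explicit periodic sequence of conjugate parameters. For any fixed $\eta>0$, it gives the unmodified recursion the order $\sqrt{\kappa/\gamma}$ of optimal decentralized methods, up to logarithms, at the price of exponentially large intermediate values.
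\end{abstract}

\section{Introduction}
Estimation, learning, and control tasks in multi-agent systems often reduce to minimizing an average of functions, each of which is known to a single agent. When agents can exchange messages only with their neighbors, the number of communication rounds is a principal cost. This number depends on the conditioning $\kappa$ of the problem and on the spectral gap $\gamma$ of the network. On long or sparse networks $\gamma$ is small, and the difference between a factor $1/\gamma$ and a factor $1/\sqrt\gamma$ is substantial.

Shorinwa and Schwager \cite{SS} proposed DC-Grad, in which each agent builds a conjugate direction from its own gradients and the network tracks the average of these directions. Each agent may choose its own step-size $\alpha$ and conjugate parameter $\beta$ at every iteration. Their analysis requires $|\beta|<1$ and gives no rate, a question they leave for future work. On their sparser test networks, the method needed about as many iterations as ordinary gradient tracking. We ask whether a better choice of parameters can overcome a poorly connected network.

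We show that the answer depends on how far $|\beta|$ may exceed one. Throughout, the mixing matrix is symmetric and nonnegative, the agents start at the same point, and arithmetic is exact. First, we construct a smooth convex problem on which every run with $|\beta|\le1+\eta$ and polynomially bounded step-sizes needs about $\min\{1/\gamma,1/\sqrt{\gamma\eta}\}$ iterations to reach each new coordinate. Second, for $\gamma\le\eta\le1$, we construct a periodic sequence with $|\beta|\le1+\eta$ under which DC-Grad reproduces a step of the centralized heavy-ball method every $1/\sqrt{\gamma\eta}$ iterations, on any smooth problem. Both counts omit logarithmic factors. On nearly quadratic problems (Definition~\ref{def:Q}), the two results match. They give the following worst-case iteration counts for a fixed relative accuracy, again up to logarithms.
\begin{center}
\begin{tabular}{l|ccc}
Bound on $|\beta|$ & $1+\gamma$ & $1+\eta$, $\ \gamma\le\eta\le1$ & a constant in $(1,2]$\\ \hline
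Iterations & $\sqrt\kappa/\gamma$ & $\sqrt{\kappa/(\gamma\eta)}$ & $\sqrt{\kappa/\gamma}$
\end{tabular}
\end{center}
Thus the conjugate parameter can accelerate consensus as well as optimization, but in the worst case it does so only outside the range analyzed in \cite{SS}.

For general smooth convex problems, our bounds match in $\gamma$ and $\eta$ but not in the accuracy. The hard problem is not exactly quadratic, and its local objectives are not strongly convex. The periodic sequence depends on the target accuracy and relies on cancellation between very large numbers. We prove that amplification of this kind is unavoidable.

\section{Related Work}
With $\beta=0$, DC-Grad reduces to adapt-then-combine gradient tracking, known as Aug-DGM or DIGing-ATC \cite{Xu,NOS}. Tian, Chai, and Xu \cite{TCX} determine the exact worst-case rate of that method for a common constant step-size and strongly convex local objectives. Momentum Tracking \cite{MT} tracks a momentum direction with a constant parameter below one. Wang, Wu, and Zhang \cite{WWZ} point out that the convergence proof in \cite{SS} needs the local directions to agree in the limit, which generally fails, and they propose a different decentralized conjugate gradient method. We use the recursion of \cite{SS} but none of its theorems.

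For general black-box decentralized methods, Scaman et al.\ \cite{Scaman} prove a lower bound of order $\sqrt{\kappa/\gamma}$ rounds per digit of accuracy, building on \cite{AS}. With strongly convex local objectives, this order is attained in \cite{Scaman,KSR,OGT}. These methods accelerate the mixing step explicitly. For example, Song et al.\ \cite{OGT} obtain $\sqrt\kappa/\gamma$ with plain mixing, and $\sqrt{\kappa/\gamma}$ after adding a Chebyshev recursion. A black-box bound cannot tell whether a given recursion needs such a modification, and fixed-parameter analyses do not cover the varying parameters of a conjugate gradient method. For DC-Grad with $|\beta|\le1$, our lower bound exceeds the black-box bound by a factor $1/\sqrt\gamma$, up to a logarithm. We know of no earlier bound of this strength for arbitrary adaptive parameters, and of no earlier acceleration of mixing through the conjugate parameter alone.

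Several of our tools are borrowed. The hard problem is Nesterov's chain \cite{Nesterov}, divided between two distant groups as in \cite{AS,Scaman}, with links that ignore small arguments as in Woodworth and Srebro \cite{WS}. We combine it with the Carne--Varopoulos bound \cite{Carne,Var}. The upper bound uses Chebyshev polynomials of the mixing matrix, as in \cite{Scaman}, and Polyak's heavy-ball method \cite{Polyak}. Its new ingredient is a way to generate such a polynomial through the tracker of DC-Grad, using coefficients that grow by a factor of at most $1+\eta$ per iteration.

\section{Notation and Preliminaries}
We write $\norm{\cdot}_2$ for the Euclidean and spectral norms, and $x[l]$ for coordinate $l$ of a vector $x$. A bold symbol $\bm x\in\R^{N\times n}$ has one row $x_i^\T$ per agent. We measure it in the root-mean-square norm $\norm{\bm x}=\norm{\bm x}_F/\sqrt N$, which bounds the Euclidean norm of its mean row. We let $J=\bm1\bm1^\T/N$.

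\begin{assumption}\label{as:W}
The mixing matrix $W$ is symmetric and nonnegative, satisfies $W\bm1=\bm1$, and has $w_{ij}=0$ for distinct agents that are not neighbors. Moreover, $\norm{W-J}_2\le1-\gamma$, where $0<\gamma\le1/2$.
\end{assumption}

Assumption~\ref{as:W} is in force throughout. We use three classical facts.
\begin{enumerate}
\item \emph{Carne--Varopoulos bound} \cite{Carne,Var}. If agents $i$ and $j$ are at graph distance at least $D$, then for all $h\ge1$,
\begin{equation}\label{eq:CV}
(W^h)_{ij}\le2\exp\bigl(-D^2/(2h)\bigr).
\end{equation}
\item \emph{Markov's inequality} \cite{Rivlin}. If a polynomial of degree at most $m$ is bounded in magnitude by $B$ on $[-c,c]$, then its derivative is bounded in magnitude by $m^2B/c$ there.
\item \emph{Chebyshev polynomials} \cite{Rivlin}. The polynomial $T_h(y)=\frac12[(y+\sqrt{y^2-1})^h+(y-\sqrt{y^2-1})^h]$ satisfies $|T_h|\le1$ on $[-1,1]$. The polynomial $T_{2d}$ is even, its coefficient of $y^{2l}$ has sign $(-1)^{d-l}$, and $|T_{2d}(0)|=1$.
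\end{enumerate}

\section{Problem Formulation and the DC-Grad Recursion}
The agents minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\R^n$. We place their common starting point at the origin. We assume that $f$ has a minimizer $x^\star\ne0$, and write $f^\star=f(x^\star)$ and $R=\norm{x^\star}_2$. The matrix $\bm g(\bm x)$ has rows $\nabla f_i(x_i)^\T$, and $\bm g^{(k)}=\bm g(\bm x^{(k)})$. DC-Grad \cite{SS} is the recursion
\begin{equation}\label{eq:alg}
\begin{aligned}
\bm x^{(k+1)}&=W(\bm x^{(k)}+\bm\alpha^{(k)}\bm z^{(k)}),\\
\bm s^{(k+1)}&=-\bm g^{(k+1)}+\bm\beta^{(k)}\bm s^{(k)},\\
\bm z^{(k+1)}&=W(\bm z^{(k)}+\bm s^{(k+1)}-\bm s^{(k)}),
\end{aligned}
\end{equation}
with $\bm x^{(0)}=0$ and $\bm z^{(0)}=\bm s^{(0)}=-\bm g^{(0)}$. The diagonal matrices $\bm\alpha^{(k)}$ and $\bm\beta^{(k)}$ hold the step-sizes $\alpha_i^{(k)}$ and the conjugate parameters $\beta_i^{(k)}$.

\begin{definition}[Bounded Run]
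For $\bar\alpha\ge1$ and $\eta\ge0$, a run of \eqref{eq:alg} is $(\bar\alpha,\eta)$-bounded if $|\alpha_i^{(k)}|\le\bar\alpha/L$ and $|\beta_i^{(k)}|\le1+\eta$ for all $i$ and $k$. No restriction is placed on how these numbers are chosen.
\end{definition}

\begin{definition}[Convex Problems]
A problem belongs to $\mathcal C(\zeta)$ if each $f_i$ is convex with an $L$-Lipschitz gradient, and $\norm{\bm g(\bm1x^{\star\T})}\le\zeta LR$.
\end{definition}

\begin{definition}[Nearly Quadratic Problems]\label{def:Q}
For $\kappa>1$ and $\nu\ge0$, a problem in $\mathcal C(\zeta)$ belongs to $\mathcal Q(\zeta,\kappa,\nu)$ if there is a symmetric matrix $H$ with eigenvalues in $[L/\kappa,L]$ such that
\[
\norm{\nabla f(x)-H(x-x^\star)}_2\le\nu LR\qquad\text{whenever }\norm{x-x^\star}_2\le3R.
\]
\end{definition}

\section{A Hard Problem and a Periodic Schedule}

\subsection{The Hard Problem}
Suppose that two sets of agents $\mathcal V_0$ and $\mathcal V_1$, each of size at least $N/3$, lie at graph distance at least $D\ge1$. Fix an integer $p\ge2$ and a number $0<\nu\le1/(4p)$. Let $\psi$ be the even convex function with
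\[
\psi(0)=0,\qquad \psi'(y)=\operatorname{sign}(y)\min\bigl\{\max\{|y|-\nu,0\},\,5p\bigr\}.
\]
This is a Huber loss that is flat on $[-\nu,\nu]$. For $x\in\R^{2p-1}$, we set $x[0]=1$ and $x[2p]=0$, and we define the \emph{links} $\partial_lx=x[l-1]-x[l]$ for $1\le l\le2p$. The agents in $\mathcal V_0$ hold the even links and those in $\mathcal V_1$ hold the odd links:
\begin{equation}\label{eq:hard}
f_i(x)=\frac{LN}{6|\mathcal V_e|}\sum_{l\equiv e\ (\mathrm{mod}\ 2)}\psi(\partial_lx),\qquad i\in\mathcal V_e,\quad e\in\{0,1\}.
\end{equation}
All other agents have $f_i=0$.

Each coordinate is created by one group and must reach the other group before the next coordinate can appear. In between, it only diffuses. An exponentially small trace of it can arrive after about $D$ iterations, but the flat part of $\psi$ prevents the receiving group from reacting to that trace.

\subsection{The Periodic Schedule}
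Suppose for a moment that $\bm s^{(j)}=a_j\bm\sigma$ for scalars $a_j$ and a fixed matrix $\bm\sigma$. The tracker then applies to $\bm\sigma$ a polynomial in $W$ determined by the $a_j$, as in Horner's rule. The conjugate parameters set the ratios $a_{j+1}/a_j$, and once $|a_j|$ is large, new gradients barely disturb $\bm\sigma$. We therefore seek a polynomial that is much larger at $1$ than on the rest of the spectrum and whose coefficients grow slowly.

Fix $\eta\in[\gamma,1]$, a momentum $\theta\in[0,1]$, a tolerance $\delta\in(0,1]$, and a number of periods $K\ge1$. Let
\[
\rho=1+\eta,\qquad b=70+5\log_2\frac K{\gamma\delta}.
\]
Let $r$ be the largest odd integer with $r\le1/\eta$, and let $d$ be the smallest odd integer with $d\ge b\sqrt{\eta/\gamma}$. The period is
\begin{equation}\label{eq:m}
m=8\lceil10d/\eta\rceil\le\frac{88d}\eta\le\frac{180\,b}{\sqrt{\gamma\eta}}.
\end{equation}
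Since $d$ is odd, we can write
\[
E(\lambda)=T_{2d}\Bigl(\frac{\lambda^r}{(1-\gamma)^r}\Bigr)=\sum_{l=0}^d(-1)^{l+1}c_l\lambda^{2rl},\qquad c_0=1,\quad c_l>0.
\]
We define
\[
C_h=\sum_{0\le l\le d,\ 2rl\le h}c_l\rho^{2rl},\qquad C=C_{2rd},\qquad a_j=(-1)^{\lfloor j/2\rfloor}\rho^j\,\frac{C_{m-1-j}}C\quad(0\le j<m),
\]
along with $A(\lambda)=\sum_{j<m}a_j\lambda^{m-1-j}$ and $w_0=\sum_{j<m/2}1/a_j$. In every period $t\ge0$, all agents use
\begin{equation}\label{eq:sched}
\alpha=\frac1{Lw_0A(1)},\qquad
\beta^{(tm+j)}=\begin{cases}a_{j+1}/a_j,&0\le j\le m-2,\\ \theta/a_{m-1},&j=m-1.\end{cases}
\end{equation}
Apart from $d+1$ iterations in each period, this is simply $\beta^{(k)}=(-1)^k(1+\eta)$. The schedule depends on the network only through $\gamma$.

\section{Convergence Analysis}
We begin with the hard problem. We call link $l$ \emph{active} at iteration $k$ if $|\partial_lx_i^{(k)}|>\nu$ for some agent $i$ that holds it. Let $k_l$ be the first iteration at which a link of index at least $l$ is active, with $k_l=\infty$ if there is none. Then $0=k_1\le k_2\le\cdots$.

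\begin{lemma}\label{lem:cross}
Consider a run on \eqref{eq:hard} with $|\alpha_i^{(k)}|\le\bar\alpha/L$, and let $1\le l\le2p-1$. For $k\le k_l$, all coordinates of index at least $l$ vanish in every $x_i^{(k)}$. If $k_{l+1}<\infty$, then $\Delta=k_{l+1}-k_l$ satisfies $\Delta\ge1$ and
\begin{equation}\label{eq:cross}
\nu<10pN\bar\alpha\,\Delta^3\,\Pi\,\exp\bigl(-D^2/(4\Delta)\bigr).
\end{equation}
Here $\Pi\ge1$ is the largest product of fewer than $\Delta$ consecutive values $|\beta_j^{(k)}|$, $k<k_{l+1}$, of a single agent $j$, with the empty product included.
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let two sets of at least $N/3$ agents each lie at distance at least $D\ge1$, and let $p\ge2$ and $0<\nu\le1/(4p)$. Then problem \eqref{eq:hard} belongs to $\mathcal Q(1,6p^2,\nu)$ and has a unique minimizer. Define
\[
\Gamma=\ln\frac{10pND^6\bar\alpha}\nu,\qquad\tau=\min\Bigl\{\frac{D^2}{8\Gamma},\ \frac D{\sqrt{8\eta}}\Bigr\},
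\]
where the second term is infinite if $\eta=0$. In every $(\bar\alpha,\eta)$-bounded run, every agent $i$ satisfies
\begin{equation}\label{eq:lower}
f(x_i^{(k)})-f^\star\ge\frac{LR^2}{20p^2}\quad\text{and}\quad\norm{x_i^{(k)}-x^\star}_2\ge\frac R{\sqrt8}\qquad\text{for all }k\le(p-1)\tau.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~B.
\end{proof}

The problem is fixed before the parameters are chosen, so the theorem covers line searches and randomized rules that respect the bounds. It applies to paths, rings, and square grids, with $D$ proportional to the diameter. With $\beta=0$, it also applies to DIGing-ATC with time-varying, uncoordinated step-sizes.

We turn to the schedule, and write $\Xi=E(1)$ and $\Lambda=\rho^{m-1}/C$.

\begin{lemma}\label{lem:sched}
The schedule \eqref{eq:sched} has the following properties.
\begin{enumerate}
\item[(i)] $200K^3m^4/\delta\le\Xi\le C$.
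\item[(ii)] $a_0=1$; $\ 1\le|a_j|\le\Lambda$ for $j<m/2$; and $C^3\le|a_j|\le C\Lambda$ for $j\ge m/2$.
\item[(iii)] $w_0\ge1/2$, $\ A(1)\ge\Lambda\Xi$, and $|A(\lambda)|\le3\Lambda$ for $\lambda\in[-1+\gamma,1-\gamma]$.
\item[(iv)] $0<L\alpha\le2/(\Lambda\Xi)\le1$ and $|\beta^{(k)}|\le1+\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~C.
\end{proof}

\begin{theorem}[One Heavy-Ball Step per Period]\label{thm:emul}
Let $\gamma\le\eta\le1$, let each $f_i$ have an $L$-Lipschitz gradient, and run \eqref{eq:alg} with the schedule \eqref{eq:sched}. Let $u_t=\frac1N\sum_ix_i^{(tm)}$, $u_{-1}=0$, and $M_t=\max_{0\le t'\le t}\norm{\bm g(\bm1u_{t'}^\T)}/L$. Then, for $0\le t<K$,
\begin{align}
\norm{u_{t+1}-u_t-\theta(u_t-u_{t-1})+\nabla f(u_t)/L}_2&\le\delta M_t,\label{eq:hb}\\
\norm{\bm x^{((t+1)m)}-\bm1u_{t+1}^\T}&\le\delta M_t.\label{eq:agree}
\end{align}
\end{theorem}
\begin{proof}
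See Appendix~D.
\end{proof}

\begin{theorem}[Upper Bounds]\label{thm:upper}
Let $\gamma\le\eta\le1$, and run \eqref{eq:alg} with the schedule \eqref{eq:sched}, whose period $m$ satisfies \eqref{eq:m}.
\begin{enumerate}
\item[(a)] On $\mathcal C(\zeta)$, the choice $\theta=0$, $\delta=1/(K^2(\zeta+3))$ gives
\[
\frac1N\sum_{i=1}^Nf(x_i^{(Km)})-f^\star\le\frac{3LR^2}K.
\]
\item[(b)] Let $0<\varepsilon\le1$ and $\nu\le\varepsilon/(4\kappa)$. On $\mathcal Q(\zeta,\kappa,\nu)$, the choice $\theta=(1-\kappa^{-1/2})^2$, $\delta=\varepsilon/(4\kappa(\zeta+3))$, $K=\lceil2\sqrt\kappa\ln(8/\varepsilon)\rceil$ gives $\norm{\bm x^{(Km)}-\bm1x^{\star\T}}\le\varepsilon R$, where
\[
Km=O\Bigl(\sqrt{\frac\kappa{\gamma\eta}}\ \ln\frac8\varepsilon\ \ln\frac{\kappa(\zeta+3)}{\gamma\varepsilon}\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~E.
\end{proof}

To compare the two bounds, let $T^\star(\kappa,\gamma,\eta)$ be the least $T$ with the following property. For every network satisfying Assumption~\ref{as:W} and every problem in $\mathcal Q(1,\kappa,1/(12\kappa))$, some $(1,\eta)$-bounded run has $\norm{\bm x^{(k)}-\bm1x^{\star\T}}\le R/3$ at some $k\le T$.

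\begin{corollary}[Iteration Complexity]\label{cor}
Let $\kappa\ge24$ and $\gamma\le1/9$. With absolute implied constants,
\begin{align*}
T^\star(\kappa,\gamma,\eta)&=\Omega\Bigl(\sqrt\kappa\,\min\Bigl\{\frac1{\gamma\ln(\kappa/\gamma)},\ \frac1{\sqrt{\gamma\eta}}\Bigr\}\Bigr)&&\text{for }0\le\eta\le1,\\
T^\star(\kappa,\gamma,\eta)&=O\Bigl(\sqrt{\frac\kappa{\gamma\eta}}\ \ln\frac\kappa\gamma\Bigr)&&\text{for }\gamma\le\eta\le1.
\end{align*}
For $\gamma\le\eta\le1$, the two bounds differ by a factor $O(\ln^2(\kappa/\gamma))$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(b) with $\varepsilon=1/3$, together with Lemma~\ref{lem:sched}(iv).

For the lower bound, take the path on $N=3\lfloor1/(3\sqrt\gamma)\rfloor$ agents with the Metropolis--Hastings weight $1/3$ on each edge. The eigenvalues of $W$ are $1-\frac43\sin^2\frac{\pi j}{2N}$ for $0\le j<N$. Those with $j\ge1$ lie in $[-\frac13,1-\frac4{3N^2}]$, so Assumption~\ref{as:W} holds. The two outer thirds of the path are at distance $D=N/3+1\ge1/(3\sqrt\gamma)$. Apply Theorem~\ref{thm:lower} with $p=\lfloor\sqrt{\kappa/6}\rfloor$, $\nu=1/(12\kappa)$, and $\bar\alpha=1$. The claim follows because $\Gamma=O(\ln(\kappa/\gamma))$ and $1/\sqrt8>1/3$.
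\end{proof}

\begin{remark}[Amplification Is Necessary]
Within one period, the schedule amplifies the directions by a factor of up to $\rho^{m-1}=\exp(O(b\sqrt{\eta/\gamma}))$. Every comparably fast run has this defect. Suppose that a run on \eqref{eq:hard} with $|\alpha_i^{(k)}|\le\bar\alpha/L$ brings some agent closer than $R/\sqrt8$ to $x^\star$ at iteration $T$. Then $k_p<T$ by Appendix~B, so one of the gaps $\Delta$ is at most $T/(p-1)$. By \eqref{eq:cross}, some product $\Pi$ of consecutive values $|\beta_j^{(k)}|$ satisfies
\[
\ln\Pi\ge\frac{(p-1)D^2}{4T}-\Gamma.
\]
(If $\Delta>D^2$, the right-hand side is negative.) On the path, for $T$ of order $\sqrt{\kappa/(\gamma\eta)}$, the first term has order $\sqrt{\eta/\gamma}$.
\end{remark}

\section{Examples}
We relate the results to the problems, parameter rules, and assumptions considered in \cite{SS}.

\subsection{Distributed State Estimation}
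Let $f_i(x)=\norm{P_ix-y_i}_2^2$, where $H=\frac2N\sum_iP_i^\T P_i$ is nonsingular. No single agent needs to observe the whole state. With $L=2\max_i\norm{P_i}_2^2$, the problem lies in $\mathcal Q(\zeta,\kappa,0)$ for any $\kappa>1$ with $\kappa\ge L/\lambda_{\min}(H)$, where $\zeta$ measures the local gradients at the solution. Theorem~\ref{thm:upper}(b) therefore applies at every accuracy. For instance, when $\gamma\le0.01$, parameters with $|\beta|\le1.01$ suffice for the order $\sqrt{\kappa/\gamma}$, up to logarithms.

\subsection{The Fletcher--Reeves and Polak--Ribi\`ere Rules}
In terms of an agent's consecutive gradients $g$ and $g_+$, these rules are $\beta=\norm{g_+}_2^2/\norm g_2^2$ and $\beta=(g_+-g)^\T g_+/\norm g_2^2$. Neither is bounded in general, but a small change to \eqref{eq:hard} bounds both.

All local gradients in \eqref{eq:hard} have norm at most $G=\frac52pL\sqrt{2p}$. Append one coordinate, and give agent $i$ a linear term in it with slope $h_i$, where $\sum_ih_i=0$ and $|h_i|\ge\sqrt2GD$. The average objective does not change. The first rule now gives $0\le\beta\le1+G^2/h_i^2$, and the second gives $|\beta|\le2G^2/h_i^2$. For step-sizes of magnitude at most $\bar\alpha/L$, the original coordinates therefore follow an $(\bar\alpha,D^{-2})$-bounded run. Under either rule, the objective gap in \eqref{eq:lower} persists for $(p-1)D^2/(8\Gamma)$ iterations.

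\subsection{Coercive Local Objectives}
The analysis in \cite{SS} also assumes that each $f_i$ is coercive. This does not remove the obstruction. The gradients in \eqref{eq:hard} are bounded, so for given $\bar\alpha$ and $\eta$, all bounded runs stay in one ball $\mathcal B$ up to iteration $(p-1)\tau$. Enlarge $\mathcal B$ to contain all points within $3R$ of $x^\star$, and add $\frac L2\operatorname{dist}(x,\mathcal B)^2$ to each $f_i$. Every local objective becomes coercive and the smoothness constant at most doubles. The runs are unchanged up to that iteration, so \eqref{eq:lower} still holds.

\section{Conclusion}
On nearly quadratic problems at fixed accuracy, with step-sizes at most $1/L$ and $|\beta|\le1+\eta$ for $\gamma\le\eta\le1$, we determined the worst-case iteration complexity of DC-Grad up to logarithmic factors. Parameters with $|\beta|\le1$ leave the method limited by diffusion across the network. In exact arithmetic, any fixed margin above one removes that limitation. Because the speed-up requires exponential amplification, an explicitly accelerated mixing step remains the sensible choice in fixed precision.

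Two questions remain open. For an objective gap of $\varepsilon LR^2$ on general convex problems, our lower and upper bounds scale as $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$, respectively. Closing this gap involves the behavior of the heavy-ball method beyond quadratics, where constant parameters are known not to accelerate \cite{GTD}. We also do not know whether the lower bound holds for exactly quadratic or for strongly convex local objectives.

\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:cross}}
Coordinate $l$ appears only in links $l$ and $l+1$, and an inactive link contributes nothing to any gradient. Hence, for $k<k_l$, the columns of $\bm g^{(k)}$ with index at least $l$ vanish. The recursion \eqref{eq:alg} acts on each column separately. The same columns therefore vanish in $\bm s^{(k)}$ and $\bm z^{(k)}$ for $k<k_l$, and in $\bm x^{(k)}$ for $k\le k_l$.

Let $k'=k_{l+1}<\infty$. At iteration $k'$, all coordinates of index at least $l+1$ vanish, so the links of index at least $l+2$ are zero. Link $l+1$ must then be active, which means that
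\[
|x_i^{(k')}[l]|>\nu
\]
for some holder $i$ of link $l+1$. In particular, $k'>k_l$.

For the rest of the proof, we consider only column $l$. For $k<k'$, link $l+1$ is inactive. Thus $\bm g^{(k)}$ and $\bm s^{(k)}$ are supported on the holders of link $l$, all of which are at distance at least $D$ from $i$. Both vanish for $k<k_l$. The coefficient in \eqref{eq:hard} is at most $L/2$, so the entries of $\bm g^{(k)}$ have magnitude at most $5pL/2$. Unrolling the recursion for $\bm s$ shows that its entries have magnitude at most $\frac52pL\Delta\Pi$ for $k<k'$.

The other two recursions give
\[
\bm x^{(k')}=\sum_{k<k'}W^{k'-k}\bm\alpha^{(k)}\bm z^{(k)},\qquad
\bm z^{(k)}=W^k\bm s^{(0)}+\sum_{h=1}^kW^{k-h+1}(\bm s^{(h)}-\bm s^{(h-1)}).
\]
Count the term containing $W^k\bm s^{(0)}$ as $h=0$. Only pairs with $k_l\le h\le k<k'$ contribute, and there are at most $\Delta^2$ of them. Each contributes a vector $W^{h_1}\bm\alpha^{(k)}W^{h_2}v$ with $1\le h_1+h_2\le\Delta+1\le2\Delta$. Here $v$ is supported on the holders of link $l$ and has entries of magnitude at most $5pL\Delta\Pi$. Since $W$ is nonnegative, \eqref{eq:CV} gives
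\[
|(W^{h_1}\bm\alpha^{(k)}W^{h_2}v)_i|\le\frac{\bar\alpha}L\sum_j(W^{h_1+h_2})_{ij}|v_j|\le10pN\bar\alpha\,\Delta\Pi\,e^{-D^2/(4\Delta)}.
\]
Summing over the pairs proves \eqref{eq:cross}. \qed

\subsection*{B. Proof of Theorem~\ref{thm:lower}}
\emph{Properties of the problem.} The links held by one agent involve disjoint sets of at most two coordinates. Since $\psi'$ is nondecreasing and $1$-Lipschitz and the coefficient in \eqref{eq:hard} is at most $L/2$, each $f_i$ is convex with an $L$-Lipschitz gradient.

The average objective is $f=\frac L6\sum_{l=1}^{2p}\psi(\partial_lx)$. At the point $x^\star[l]=1-l/(2p)$, every link equals $1/(2p)>\nu$. Thus $\nabla f(x^\star)=0$ and $f$ is strictly convex near $x^\star$, so $x^\star$ is the unique minimizer. Moreover,
\[
R^2=\frac{(2p-1)(4p-1)}{12p}\in\Bigl[\frac p4,\frac{2p}3\Bigr].
\]
The entries of $\nabla f_i(x^\star)$ have magnitude at most $L/(4p)$. Hence $\norm{\nabla f_i(x^\star)}_2\le L/\sqrt{8p}\le LR$.

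The quadratic $\frac L{12}\sum_l(\partial_lx)^2$ is also minimized at $x^\star$. Its Hessian $H$ has eigenvalues $\frac{2L}3\sin^2\frac{\pi j}{4p}$ for $1\le j<2p$, which lie in $[L/(6p^2),L]$. If $\norm{x-x^\star}_2\le3R$, then $|\partial_lx|\le1+3\sqrt2R\le5p$, and so $|\psi'(\partial_lx)-\partial_lx|\le\nu$. Consequently,
\[
\norm{\nabla f(x)-H(x-x^\star)}_2\le\tfrac13L\nu\sqrt{2p}\le\nu LR.
\]
The problem therefore lies in $\mathcal Q(1,6p^2,\nu)$.

\emph{Time per coordinate.} In a bounded run, $\Pi\le e^{\eta\Delta}$. If $\Delta\le D^2$, then \eqref{eq:cross} gives
\[
\frac{D^2}{4\Delta}<\Gamma+\eta\Delta.
\]
One of the two terms on the right exceeds $D^2/(8\Delta)$, so $\Delta>\tau$. If $\Delta>D^2$, then $\Delta>\tau$ because $\Gamma\ge1$. It follows that $k_p\ge(p-1)\tau$.

\emph{The remaining error.} Let $x=x_i^{(k)}$ with $k\le k_p$. By Lemma~\ref{lem:cross}, $x[l]=0$ for $l\ge p$, so the first $p$ links sum to one. Jensen's inequality and $\nu\le1/(4p)$ give
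\[
f(x)-f^\star\ge\frac L6\Bigl[p\,\psi\Bigl(\frac1p\Bigr)-2p\,\psi\Bigl(\frac1{2p}\Bigr)\Bigr]=\frac L6\cdot\frac{1-2p^2\nu^2}{4p}\ge\frac{7L}{192p}\ge\frac{LR^2}{20p^2}.
\]
Finally, $\norm{x-x^\star}_2^2\ge\sum_{l=1}^pl^2/(4p^2)\ge p/12\ge R^2/8$. \qed

\subsection*{C. Proof of Lemma~\ref{lem:sched}}
The choice of $r$ gives $1/(3\eta)\le r\le1/\eta$, and hence $r\gamma\le1$. We use the inequality $1+y\ge2^y$ for $0\le y\le1$.

(i) Since $(1-\gamma)^{-r}\ge1+r\gamma$,
\[
\Xi\ge\tfrac12(1+\sqrt{r\gamma})^{2d}\ge\tfrac12\,2^{2d\sqrt{\gamma/(3\eta)}}\ge2^{b-1}.
\]
Let $y=\log_2(K/(\gamma\delta))\ge1$, so that $b=70+5y$ and $b^4\le2^{31+y}$. By \eqref{eq:m}, $m\le180b/\gamma$. Therefore
\[
200K^3m^4/\delta\le2^{38}b^42^{4y}\le2^{69+5y}=2^{b-1}.
\]
In addition, $\Xi\le\sum_lc_l\le C$.

(ii) We have $C=|T_{2d}(\mathrm iv)|$, where $\mathrm i^2=-1$ and $v=(\rho/(1-\gamma))^r\le e^{r\eta}4^{r\gamma}<11$. Thus $C\le(v+\sqrt{v^2+1})^{2d}\le2^{10d}$, and
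\[
\rho^{m/2}\ge2^{\eta m/2}\ge2^{40d}\ge C^4.
\]
Since $C\ge2\ge\rho$, this implies $\Lambda=\rho^m/(\rho C)\ge\rho^{m/2}$. For $j<m/2$, we have $m-1-j\ge m/2\ge2rd$, so $a_0=1$ and $|a_j|=\rho^j\in[1,\Lambda]$. For $j\ge m/2$, the bounds $1\le C_h\le C$ give $C^3\le\rho^{m/2}/C\le|a_j|\le\rho^{m-1}=C\Lambda$.

(iii) Let $\chi_h=(-1)^{\lfloor h/2\rfloor}$ and $\omega(\lambda)=(1+\lambda/\rho)/(1+\lambda^2/\rho^2)$. Then $0\le\omega\le3/2$ on $[-1,1]$, and $\omega(1)\ge1$. For even integers $h_0\le h_1$, summing a geometric series gives
\begin{equation}\label{eq:geom}
\sum_{h=h_0}^{h_1-1}\chi_h(\lambda/\rho)^h=\omega(\lambda)\bigl[\chi_{h_0}(\lambda/\rho)^{h_0}-\chi_{h_1}(\lambda/\rho)^{h_1}\bigr].
\end{equation}
Since $8$ divides $m$, we obtain $w_0=\omega(1)(1-\rho^{-m/2})\ge1/2$.

We also have $\chi_{m-1-h}=-\chi_h$, so the coefficient of $\lambda^h$ in $A$ is $-\Lambda\chi_h\rho^{-h}C_h$. Because $r$ is odd, $\chi_{2rl}=(-1)^l$. Expanding $C_h$ and applying \eqref{eq:geom}, we find
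\[
A(\lambda)=-\Lambda\sum_{l=0}^dc_l\rho^{2rl}\sum_{h=2rl}^{m-1}\chi_h(\lambda/\rho)^h=\omega(\lambda)\Bigl[\Lambda E(\lambda)+\frac{\lambda^m}\rho\Bigr].
\]
Hence $A(1)\ge\Lambda\Xi$. On $[-1+\gamma,1-\gamma]$, we have $|E|\le1$, and so $|A|\le\frac32(\Lambda+1)\le3\Lambda$.

(iv) The bounds on $\alpha$ follow from (i)--(iii). Since $C_h$ is nondecreasing in $h$, we have $|a_{j+1}/a_j|\le\rho$. Lastly, $|\theta/a_{m-1}|=\theta/\Lambda\le1$. \qed

\subsection*{D. Proof of Theorem~\ref{thm:emul}}
Dividing each $f_i$ by $L$ and multiplying $\alpha$ by $L$ leaves $\bm x^{(k)}$ unchanged, so we take $L=1$. Let $\epsilon_0=100K^2m^3/\Xi$. By Lemma~\ref{lem:sched}(i),
\begin{equation}\label{eq:small}
2Km\epsilon_0\le\delta\le1,\qquad m\le C,\qquad 1/C\le\epsilon_0/100.
\end{equation}

\emph{Exact formulas.} Let $\bm y^{(k)}=\bm z^{(k)}-W\bm s^{(k)}$. From \eqref{eq:alg},
\[
\bm y^{(k+1)}=W\bm y^{(k)}-W(I-W)\bm s^{(k)},\qquad\bm x^{(k+1)}=W\bm x^{(k)}+\alpha W\bm y^{(k)}+\alpha W^2\bm s^{(k)}.
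\]
Fix a period $t<K$, and let the superscript $[j]$ denote iteration $tm+j$. Induction on $j\le m$ gives
\begin{align}
\bm y^{[j]}&=W^j\bm y^{[0]}-W(I-W)\sum_{l<j}W^{j-1-l}\bm s^{[l]},\label{eq:y}\\
\bm x^{[j]}&=W^j\bm x^{[0]}+\alpha jW^j\bm y^{[0]}+\alpha\sum_{l<j}B_{j-1-l}\,\bm s^{[l]},\label{eq:x}
\end{align}
where $B_h=W^{h+2}-hW^{h+1}(I-W)$. For $h<m$, we have $\norm{B_h}_2\le2m$.

For $j<m$, let $\bm\sigma^{[j]}=\bm s^{[j]}/a_j$. Let $\bm S_t=\bm\sigma^{[m-1]}$ be the last such value in period $t$, and set $\bm S_{-1}=0$. The schedule \eqref{eq:sched} gives
\begin{equation}\label{eq:sigma}
\bm\sigma^{[j]}=\theta\bm S_{t-1}-\sum_{l=0}^j\bm g^{[l]}/a_l.
\end{equation}

\emph{Induction over periods.} Write $M=M_t$. We show that, at the start of period $t$,
\begin{equation}\label{eq:inv}
\norm{\bm x^{[0]}-\bm1u_t^\T}\le t\epsilon_0M,\qquad\norm{\bm y^{[0]}}\le20(t+1)Km^2\Lambda M,\qquad\norm{\bm S_{t-1}}\le2tmM.
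\end{equation}
For $t=0$, this holds because $\bm x^{(0)}=0$ and $\norm{\bm y^{(0)}}=\norm{(I-W)\bm g^{(0)}}\le2M_0$. Assume \eqref{eq:inv} for $t$. Since $M_t\le M_{t+1}$, it suffices to establish the bounds for $t+1$ with the same $M$.

\emph{Step 1: the direction nearly freezes.} We claim that $\norm{\bm\sigma^{[j]}}\le2(t+1)mM\le2KmM$ for all $j<m$. Suppose that this holds for all indices below $j$, and let $\xi_j=\norm{\bm x^{[j]}-\bm1u_t^\T}$. From \eqref{eq:x}, \eqref{eq:inv}, and $\alpha\le2/(\Lambda\Xi)$,
\[
\xi_j\le t\epsilon_0M+\frac{40K^2m^3}\Xi M+\frac{8Km^3}\Xi M\max_{l<j}\frac{|a_l|}\Lambda,
\]
where the last term is absent for $j=0$. By Lemma~\ref{lem:sched}(ii) and \eqref{eq:small},
\begin{equation}\label{eq:xi}
\xi_j\le K\epsilon_0M\le M\quad\text{if }j<m/2,\qquad\xi_j\le CM\quad\text{if }j\ge m/2.
\end{equation}
Smoothness gives $\norm{\bm g^{[j]}}\le M+\xi_j$. Hence $\norm{\bm g^{[j]}/a_j}$ is at most $2M$ if $j<m/2$, and at most $2M/C^2$ otherwise. The same bounds hold at the earlier indices. In \eqref{eq:sigma}, the terms with $l<m/2$ therefore total at most $mM$, and the remaining terms total at most $mM/C^2\le M/C$. This proves the claim, including the required bound on $\bm S_t$.

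Set $\bm\sigma^\circ=\bm\sigma^{[m/2-1]}$. The same estimates show that $\norm{\bm\sigma^{[j]}-\bm\sigma^\circ}$ is at most $mM$ for $j<m/2$, and at most $M/C$ for $j\ge m/2$. With Lemma~\ref{lem:sched}(ii), we conclude that
\begin{equation}\label{eq:frozen}
\norm{\bm s^{[j]}-a_j\bm\sigma^\circ}\le m\Lambda M\quad(0\le j<m),\qquad\norm{\bm S_t-\bm\sigma^\circ}\le M/C.
\end{equation}

\emph{Step 2: the end of the period.} In \eqref{eq:y} with $j=m$, replacing each $\bm s^{[l]}$ by $a_l\bm\sigma^\circ$ turns the sum into $A(W)\bm\sigma^\circ$. The matrix $W(I-W)A(W)$ annihilates $\bm1$, so its norm is at most $6\Lambda$ by Lemma~\ref{lem:sched}(iii). Accounting for the replacement error through \eqref{eq:frozen}, we get
\[
\norm{\bm y^{[m]}}\le\norm{\bm y^{[0]}}+12Km\Lambda M+2m^2\Lambda M\le\norm{\bm y^{[0]}}+20Km^2\Lambda M.
\]
This is the second bound in \eqref{eq:inv} for $t+1$.

The same replacement in \eqref{eq:x} produces the matrix
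\[
\sum_{l<m}a_lB_{m-1-l}=W^2\bigl[A(W)-(I-W)A'(W)\bigr].
\]
By Markov's inequality, $|A'|\le3m^2\Lambda/(1-\gamma)$ on $[-1+\gamma,1-\gamma]$. This matrix therefore differs from $A(1)J$ by at most $3\Lambda+6m^2\Lambda\le7m^2\Lambda$ in spectral norm. Since $\alpha A(1)=1/w_0$,
\begin{equation}\label{eq:end}
\Bigl\Vert\bm x^{[m]}-W^m\bm x^{[0]}-\frac{J\bm\sigma^\circ}{w_0}\Bigr\Vert\le\frac2\Xi\bigl(20K^2m^3+14Km^3+2m^3\bigr)M\le\epsilon_0M.
\end{equation}
Applying $I-J$ gives $\norm{\bm x^{[m]}-\bm1u_{t+1}^\T}\le(t+1)\epsilon_0M$. This completes the induction and, by \eqref{eq:small}, proves \eqref{eq:agree}.

\emph{Step 3: the mean iterate.} Let $v_t^\T$ be the mean row of $\bm S_t/w_0$, so that $v_{-1}=0=u_0-u_{-1}$. Take mean rows in \eqref{eq:end}. Using \eqref{eq:frozen}, \eqref{eq:small}, and $w_0\ge1/2$, we obtain
\[
\norm{u_{t+1}-u_t-v_t}_2\le2\epsilon_0M_t.
\]
By \eqref{eq:xi}, $\norm{\bm g^{[j]}-\bm g(\bm1u_t^\T)}\le K\epsilon_0M_t$ for $j<m/2$. Taking mean rows in \eqref{eq:sigma} at $j=m/2-1$, and using \eqref{eq:frozen} again, gives
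\[
\norm{v_t-\theta v_{t-1}+\nabla f(u_t)}_2\le(Km+1)\epsilon_0M_t.
\]
We combine this with the preceding inequality for $t$ and $t-1$. The left-hand side of \eqref{eq:hb} is then at most $(Km+5)\epsilon_0M_t\le2Km\epsilon_0M_t\le\delta M_t$. \qed

\subsection*{E. Proof of Theorem~\ref{thm:upper}}
Again, we take $L=1$. If $u_0,\dots,u_t$ lie within $3R$ of $x^\star$, then $M_t\le(\zeta+3)R$. In both parts, we verify this condition inductively.

(a) Let $\hat u_{t+1}=\hat u_t-\nabla f(\hat u_t)$ with $\hat u_0=0$. For convex $f$ with a $1$-Lipschitz gradient, this map is nonexpansive \cite{Nesterov}, and $f(\hat u_K)-f^\star\le R^2/(2K)$ \cite[Theorem 3.1]{BT}. In particular, $\norm{\hat u_t-x^\star}_2\le R$. By \eqref{eq:hb} and induction,
\[
\norm{u_t-\hat u_t}_2\le t\delta(\zeta+3)R\le R/K\qquad(t\le K),
\]
which keeps $u_t$ within $2R$ of $x^\star$. The mean and the disagreement are orthogonal, so \eqref{eq:agree} gives $\norm{\bm x^{(Km)}-\bm1\hat u_K^\T}^2\le2R^2/K^2$. Smoothness and the inequality $\frac12\norm{\nabla f}_2^2\le f-f^\star$ give, for every $x$,
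\[
f(x)-f^\star\le2\bigl(f(\hat u_K)-f^\star\bigr)+\norm{x-\hat u_K}_2^2.
\]
Averaging over $x=x_i^{(Km)}$ yields the bound $R^2/K+2R^2/K^2\le3R^2/K$.

(b) Let $q=1-\kappa^{-1/2}$ and $e_t=u_t-x^\star$. As long as $\norm{e_0}_2,\dots,\norm{e_t}_2\le3R$, inequality \eqref{eq:hb} and Definition~\ref{def:Q} give
\[
e_{t+1}=\bigl((1+q^2)I-H\bigr)e_t-q^2e_{t-1}+o_t,\qquad\norm{o_t}_2\le\bigl(\delta(\zeta+3)+\nu\bigr)R\le\frac{\varepsilon R}{2\kappa},
\]
with $e_{-1}=e_0$. For an eigenvalue $\mu\in[1/\kappa,1]$ of $H$, we have $q^2\le1+q^2-\mu\le2q$. We may thus write $1+q^2-\mu=2q\cos\varphi$ with $0\le\varphi<\pi/2$. The case $\varphi=0$ is interpreted below by continuity.

The unforced scalar recursion with both initial values equal to one has the solution
\[
\pi_t=q^t\Bigl[\cos t\varphi+(\cos\varphi-q)\frac{\sin t\varphi}{\sin\varphi}\Bigr].
\]
We have $|\cos\varphi-q|\le(1-q)+(1-\cos\varphi)$, $\ |\sin t\varphi|\le\min\{1,t\sin\varphi\}$, and $1-\cos\varphi\le\sin\varphi$. Therefore
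\[
|\pi_t|\le e^{-t/\sqrt\kappa}\bigl(2+t/\sqrt\kappa\bigr)\le2e^{-t/(2\sqrt\kappa)}.
\]
The response to a unit forcing term after $h$ further steps is $q^h\sin((h+1)\varphi)/\sin\varphi$. Its magnitude is at most $(h+1)q^h$ for every $\mu$, and these bounds sum to $\kappa$. Hence
\[
\norm{e_t}_2\le2e^{-t/(2\sqrt\kappa)}R+\varepsilon R/2\le3R,
\]
which closes the induction. At $t=K$, the bound is at most $3\varepsilon R/4$, and the disagreement in \eqref{eq:agree} adds at most $\varepsilon R/4$. The iteration count follows from \eqref{eq:m}. \qed

\end{document}
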